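# One-Pass Private Gradient Descent in High Dimensions: Exact Optimal Risk and Tight Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

For well-conditioned Gaussian linear regression with $d/n\to\gamma$, Bombari, Luo, Seroussi and Mondelli showed that one pass of differentially private gradient descent (DP-GD) reaches the minimax rate $\gamma+\gamma^2/\rho^2$ under $\rho^2/2$ zero concentrated DP. They also derived scaling laws for power-law spectra. We determine how far these results can be improved by changing the learning rates, the clipping constants, the noise schedule, the convex loss or the privacy analysis.

For isotropic data, we find the exact optimal risk for every $\gamma$, $\rho$ and label noise level. The optimum has a phase transition: adding all the noise at the end is optimal if and only if $\gamma$ is at least a critical value. In the high-privacy limit, the optimum is $27/4$ times the risk of a simple two-stage estimator.

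For an arbitrary spectrum, we determine the optimal risk up to a constant factor. This identifies the spectra on which the rate $\gamma+\gamma^2/\rho^2$ is attainable and gives tight scaling laws over all schedules. For the uniform spectrum, the privacy term carries an unavoidable factor $\log^3(\rho/\gamma)$.

## 1 Introduction

Private gradient methods come with several schedules to choose: how far to step, where to clip and when to add noise. An analysis of particular schedules shows what the method can do, but leaves open whether other choices would do much better. Settling this requires a lower bound over all schedules.

We study the question in the setting of Bombari et al. [1]. There are $n$ Gaussian samples in dimension $d$, with $d/n\to\gamma$ and label noise variance $\zeta^2$. Their algorithm visits each sample once, adds Gaussian noise to the iterates and releases only the last one. With a harmonic learning rate and well-conditioned covariance, its risk is

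$$O(\gamma+\gamma^2/\rho^2),\tag{1.1}$$

and they prove that this order is minimax optimal as $\gamma\to0$. For power-law spectra, they find the best exponents within the family of learning rates proportional to $(1-t)^\alpha$.

Three questions remain. The first concerns fixed $\gamma$: the experiments of [1] favor output perturbation when $\gamma$ is large, and proving this advantage is proposed there as future work. The second concerns small $\zeta$, where [1] suspects a rate $\zeta^2(\gamma+\gamma^2/\rho^2)$ and a need for time-dependent clipping. The third is whether schedules outside the polynomial family give better scaling laws.

### 1.1 Main results and contributions

We consider one-pass noisy gradient methods that may use a different even convex loss and a different noise level at every step (Definition 4.1). The schedules need not be smooth or monotone.

1. We prove that the noise prescribed by privacy amplification by iteration is asymptotically **necessary** for every method in this class (Proposition 4.2). A finer privacy analysis therefore cannot circumvent our lower bounds.

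2. For isotropic data, we compute the **exact optimal risk** for all $(\gamma,\rho,\zeta)$ and attain it with DP-GD (Theorem 1). Output perturbation is optimal exactly when $\gamma\ge\gamma_c$. Below $\gamma_c$, a single schedule is optimal for all sample sizes (Theorem 2).

3. In the high-privacy limit, the optimal squared error is $\frac{27\pi}{2}\zeta^2\gamma^2/\rho^2$. The suspected small-noise rate holds for this class up to an exponentially small term (Corollary 5.2), and a fixed clipping constant cannot always achieve it (Proposition 5.3).

4. For **every spectrum**, we give an explicit lower bound that DP-GD matches up to a constant (Theorem 3). For power laws, this removes the arbitrarily small losses in the exponents of [1, Corollary 6.1], shows that no further gain is possible, and reveals a cubed logarithm at the critical spectrum (Corollary 6.2).

The lower bounds concern this class of algorithms. They are not minimax bounds over all private estimators.

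## 2 Related work

**Private linear regression.** Minimax lower bounds are given in [2], and nearly optimal gradient methods in [3, 4]. Dwork, Tankala and Zhang [5] compute the limiting error of several given algorithms in the proportional regime. They observe that the ranking of output and objective perturbation depends on $d/n$. The closest work is [1], whose algorithm-specific lower bounds cover polynomial schedules with a fixed clipping constant.

**Amplification by iteration.** The privacy guarantee we use is due to Feldman et al. [6] and was applied to one-pass optimization in [7]. Altschuler and Talwar [8] show that bounds of this kind are tight up to constants for worst-case losses. Our converse has the exact constant and holds for each sequence of losses in the class. Allocation of privacy over time is studied in [9] with composition-based accounting. Correlated noise [10] lies outside our class.

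**Optimal schedules.** Optimizing an online update pointwise in time goes back to Kinouchi and Caticha [11], and clipped residuals go back to Huber [12]. Without privacy, Pan, Ye and Zhang [13] design spectrum-dependent schedules whose guarantee corresponds to our statistical term. Li et al. [14] derive optimal power-decay and stable-then-decay schedules from functional scaling laws. We know of no earlier solution of the problem in which the noise is tied to the step sizes by last-iterate privacy.

**High-dimensional dynamics.** Risk equations for SGD are developed in [15], for clipped SGD in [16], and for DP-GD in [1]. Lemma 4.3 is a version that needs no regularity in time. We also borrow two devices from [1]. Its Section 5.2 motivates the harmonic schedule by a pointwise minimization that omits the private noise. Its Appendix D.3 integrates a linear ODE by adding a multiple of the squared learning rate to the risk.

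## 3 Preliminaries

**Notation.** Let $[r]_c=\max(-c,\min(r,c))$ and $\beta=4/\rho^2$. For $G\sim\mathcal N(0,1)$, set

$$P(a)=\mathbb P(|G|\le a),\qquad Q(a)=\mathbb E(|G|-a)_+,\qquad \chi(a)=1-\mathbb E(|G|-a)_+^2 .$$

The symbol $o_P(1)$ refers to $n,d\to\infty$ with $d/n\to\gamma\in(0,\infty)$ and $\rho,\zeta$ fixed. Limits in $\gamma$ and $\rho$ are taken afterwards.

**Linear regression.** The samples are i.i.d., with $x_k\sim\mathcal N(0,\Sigma)$ and $y_k=x_k^\top\theta^*+z_k$. The noise $z_k\sim\mathcal N(0,\zeta^2)$ is independent of $x_k$, and $\zeta\ge0$. We measure the error by $\mathcal E(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$, which is twice the excess risk of [1].

**Assumption 1 (Data).** We have $\operatorname{tr}\Sigma=d$, $\|\Sigma\|_{\rm op}\le\lambda_+$ and $\|\theta^*\|\le B$. The spectral distribution of $\Sigma$ converges weakly to $\mu$. The limit $F(u)=\lim\theta^{*\top}\Sigma e^{-2u\Sigma}\theta^*$ exists for $u\ge0$, and $E_0:=F(0)>0$.

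Define

$$J(u)=\int\lambda e^{-2u\lambda}\,d\mu(\lambda),\qquad K(u)=\int\lambda^2e^{-2u\lambda}\,d\mu(\lambda).$$

The functions $F,J,K$ are decreasing and satisfy

$$J(0)=1,\quad J(u)=2\int_u^\infty K,\quad \int_0^\infty J\le\frac12,\quad K(u)\ge e^{-2\lambda_+u},\quad 0<F(u)\le \frac{B^2}{u}.\tag{3.1}$$

**Differential privacy.** An algorithm is $\rho^2/2$-zCDP [17] if, for any two datasets differing in one record, the Rényi divergence of order $\alpha$ between its outputs is at most $\alpha\rho^2/2$ for all $\alpha>1$. The Kullback–Leibler (KL) divergence is then at most $\rho^2/2$.

## 4 One-pass schemes and their privacy

**Definition 4.1 (Scheme).** A scheme starts from $\theta_0=0$, iterates

$$\theta_k=\theta_{k-1}-\frac1d f_k(r_k,\ell_k)\,x_k+\frac{\sigma_k}{\sqrt d}\,b_k,\qquad r_k=x_k^\top\theta_{k-1}-y_k,\quad \ell_k=\frac{\|x_k\|}{\sqrt d},$$

with independent $b_k\sim\mathcal N(0,I)$, and releases $\theta_n$. For each $\ell>0$, the map $r\mapsto\ell^2f_k(r,\ell)$ is odd, non-decreasing and $2$-Lipschitz. The functions $f_k$ and the numbers $\sigma_k\ge0$ are deterministic, and may be tuned to $n$, $d$ and the model.

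In words, each update is a non-expansive gradient step on an even convex loss of the residual. Its length is at most $w_k/\sqrt d$, where $w_k=\sup_{r,\ell}\ell\,|f_k(r,\ell)|$.

**Assumption 2 (Scaling).** For some $M$ independent of $n,d$, we have $w_k\le M$, $\sum_k\sigma_k^2\le M$, and $|f_k(r,\ell)-f_k(r,1)|\le M|\ell-1|$ for $\ell\ge1/2$.

The constant $M$ may depend arbitrarily on $\gamma,\rho,\zeta$, and it does not enter our bounds. A **private scheme** is a scheme that satisfies Assumption 2 and is $\rho^2/2$-zCDP.

By **DP-GD** with learning rates $\eta_k/d$ and clipping constants $c_k\sqrt d$, we mean

$$f_k(r,\ell)=\min(\eta_k,2/\ell^2)\,[r]_{c_k/\ell},\qquad w_k=\eta_kc_k .$$

This function is $12w_k$-Lipschitz in $\ell\ge1/2$. Algorithm 1 of [1] is the case $c_k\equiv c$, and all schedules studied there satisfy Assumption 2.

The noise that remains to be added from step $k$ onward is measured by $\bar w_k\ge0$, defined by

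$$\beta\bar w_k^2=\sum_{j\ge k}\sigma_j^2 .$$

**Proposition 4.2.** *A scheme with $w_k\le\bar w_k$ for all $k$ is $\rho^2/2$-zCDP. Conversely, for every private scheme and all $A,\varepsilon>0$, the number of indices with $f_k(A,1)>\bar w_k+\varepsilon$ stays bounded as $n\to\infty$.*

The first statement follows from [6]. For the converse, we construct a dataset in which a bounded number of records erase the earlier noise in one coordinate. Only later noise can then protect the next record.

When $w_k$ is non-increasing, we call $\sigma_k^2=\beta(w_k^2-w_{k+1}^2)$, with $w_{n+1}=0$, the *minimal noise*. It gives $\bar w_k=w_k$.

To describe the risk, write $\mathcal E_k=\mathcal E(\theta_k)$, $s_k^2=\mathcal E_{k-1}+\zeta^2$ and $\bar f_k(r)=[f_k(r,1)]_{\bar w_k}$. Define the predictable quantities

$$g_k=\frac{\mathbb E_G[G\bar f_k(s_kG)]}{s_k}\ge0,\qquad \nu_k=\mathbb E_G[\bar f_k(s_kG)^2],\qquad \Gamma_k=\frac1d\sum_{j\le k}g_j,$$

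with $g_k=0$ if $s_k=0$.

**Lemma 4.3.** *Under Assumption 1, the following hold for every private scheme, uniformly in $k\le n$. If $\Sigma=I$,*

$$\mathcal E_k=E_0-\frac1d\sum_{j\le k}(2g_j\mathcal E_{j-1}-\nu_j)+\sum_{j\le k}\sigma_j^2+o_P(1).\tag{4.1}$$

*For general $\Sigma$ and $\zeta>0$,*

$$\mathcal E_k=F(\Gamma_k)+\sum_{j\le k}\Big(\frac{\nu_j}{d}K(\Gamma_k-\Gamma_j)+\sigma_j^2J(\Gamma_k-\Gamma_j)\Big)+o_P(1).\tag{4.2}$$

Both results are proved in Appendix A.

## 5 Optimal risk for isotropic data

Throughout this section, Assumption 1 holds with $\Sigma=I$. The proofs are in Appendix B.

### 5.1 The exact optimum

For $E>0$, let

$$m(E)=\frac{E}{\sqrt{E+\zeta^2}},\qquad H(E,w)=m(E)^2\,\chi\!\Big(\frac{w}{m(E)}\Big),$$

and let $H(E,w)=0$ for $E\le0$. As we show below, $H(E,w)$ is the fastest rate at which updates of size at most $w$ can reduce an error $E$. Set

$$\bar H(Z,w)=\max_{0\le v\le w}H(Z-\beta v^2,v),\qquad H^*(Z)=\bar H(Z,\infty).$$

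**Lemma 5.1.** *For $E>0$, the equation*

$$\frac{Q(a)}{aP(a)}=\frac4{\rho^2}\Big(1-\frac{\zeta^4}{(E+\zeta^2)^2}\Big)\tag{5.1}$$

*has a unique solution $a(E)>0$. The function $V(E)=a(E)m(E)$ is continuous and strictly increasing, and $\beta V(E)^2\le E$. Define $w^*$ by $w^*(E+\beta V(E)^2)=V(E)$. On $[0,\sqrt{Z/\beta}]$, the map $v\mapsto H(Z-\beta v^2,v)$ strictly increases up to $w^*(Z)$ and strictly decreases afterwards.*

For $0<z<E_0$, define

$$T(z,w)=\int_z^{E_0+\beta w^2}\frac{dZ}{\bar H(Z,w)},\qquad T(z)=\min_{w>0}T(z,w).\tag{5.2}$$

The next theorem says that $T(z)$ is the number of samples per dimension needed to reach error $z$.

**Theorem 1.** *The function $T$ is a continuous decreasing bijection from $(0,E_0)$ to $(0,\infty)$. Let $\mathcal E^*=T^{-1}(1/\gamma)$. Every private scheme satisfies*

$$\mathcal E(\theta_n)\ge\mathcal E^*-o_P(1).$$

*Conversely, let $w_0$ minimize $T(\mathcal E^*,\cdot)$, and let $Z$ solve $Z'=-\bar H(Z,w_0)$ with $Z(0)=E_0+\beta w_0^2$. Put*

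$$w(t)=\min\{w_0,w^*(Z(t))\},\qquad E(t)=Z(t)-\beta w(t)^2 .$$

*Then DP-GD with minimal noise and*

$$\eta_k=\frac{E(t)}{E(t)+\zeta^2},\qquad c_k=\frac{w(t)}{\eta_k},\qquad t=\frac{k-1}{d},\tag{5.3}$$

*is a private scheme with $\mathcal E(\theta_n)=\mathcal E^*+o_P(1)$.*

Thus no loss in the class improves on the clipped square loss. The optimal learning rate is the same function of the current error as it is without privacy. Once $w(t)<w_0$, residuals are clipped at $a(E)$ standard deviations, with $a(E)$ given by (5.1).

**Proof ideas for Theorem 1.** Consider the current error plus all the noise that is still to be added,

$$\mathcal Z_k=\mathcal E_k+\beta\bar w_{k+1}^2,\qquad \bar w_{n+1}=0.$$

Injecting noise moves mass from the second term to the first and leaves the sum unchanged. Gradient steps reduce the sum at rate at most $H(\mathcal Z-\beta\bar w^2,\bar w)$. This leaves a one-dimensional control problem in which $\bar w$ must be non-increasing. By Lemma 5.1, the pointwise best control already has this property, so only its initial value remains to be optimized.

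### 5.2 When output perturbation is optimal

We call a scheme *output perturbation* if $\sigma_k=0$ for all $k<n$.

**Theorem 2.** *There is a threshold $\gamma_c=\gamma_c(\rho,\zeta,E_0)\in(0,\infty)$ with the following properties.*

1. *If $\gamma\ge\gamma_c$, the error $\mathcal E^*$ is attained by output perturbation.*
2. *If $\gamma<\gamma_c$, there is $\varepsilon>0$ such that every private output perturbation scheme has error at least $\mathcal E^*+\varepsilon-o_P(1)$. In this range, $w_0$ can be chosen independently of $\gamma$, and hence so can the schedule (5.3).*
3. *Let $\zeta=0$. Define $a_\rho$ by $Q(a_\rho)=\beta a_\rho P(a_\rho)$, and $\alpha_\rho$ by $\chi(\alpha_\rho)=P(a_\rho)$. Then*

$$\frac1{\gamma_c}=2\int_{\alpha_\rho}^{a_\rho}\frac{dx}{x\chi(x)},$$

*and, for $\gamma\le\gamma_c$,*

$$\mathcal E^*=E_0\,\alpha_\rho^2\,(a_\rho^{-2}+\beta)\exp\Big(-P(a_\rho)\Big(\frac1\gamma-\frac1{\gamma_c}\Big)\Big).$$

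For $\gamma\ge\gamma_c$, the optimal product $\eta_kc_k$ is constant. When $\zeta=0$, both factors are constant, which is the form of output perturbation considered in [1].

In part 3, the exponent $P(a_\rho)$ is the fraction of gradients left unclipped in the decaying phase. At $\rho=1$ this fraction is about $0.30$, and output perturbation is optimal up to about $3d$ samples.

### 5.3 Sharp constants and small label noise

**Corollary 5.2.** *Let*

$$\Xi(b)=\min\Big\{E_0,\ \zeta^2\Big(\gamma+\frac{\gamma^2}{\rho^2}\Big)+E_0e^{-b\min(1,\rho)/\gamma}\Big\}.$$

*There is an absolute constant $C$ such that $\Xi(C)/C\le\mathcal E^*\le C\,\Xi(1/C)$ for all $\gamma,\rho,\zeta,E_0$. For fixed $\zeta>0$ and $E_0$, as $\gamma+\gamma^2/\rho^2\to0$,*

$$\mathcal E^*\sim\zeta^2\gamma\quad\text{if }\frac{\gamma}{\rho^2}\to0,\qquad\qquad \mathcal E^*\sim\frac{27\pi}{2}\,\frac{\zeta^2\gamma^2}{\rho^2}\quad\text{if }\frac{\gamma}{\rho^2}\to\infty .$$

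**A gap of $27/4$.** In the second regime, the classical one-step correction beats every scheme. Obtain $\tilde\theta$ by running DP-GD on the first $\varepsilon n$ samples. Using the other $n'=(1-\varepsilon)n$ samples and $b\sim\mathcal N(0,I)$, release

$$\tilde\theta-\frac{\zeta\sqrt{\pi/2}}{n'}\Big(\sum_k\frac{\operatorname{sign}(x_k^\top\tilde\theta-y_k)\,x_k}{\max(1,\ell_k)}+\frac{2\sqrt d}{\rho}\,b\Big).$$

The second stage is a Gaussian mechanism on fresh records, so the output is $\rho^2/2$-zCDP.

Put $\tilde E=\mathcal E(\tilde\theta)$, $s^2=\tilde E+\zeta^2$ and $\gamma'=\gamma/(1-\varepsilon)$. Given $\tilde\theta$, the summands are i.i.d., with norm at most $\sqrt d$ and mean $\sqrt{2/\pi}\,(\tilde\theta-\theta^*)/s+o(1)$. The conditional expected error is therefore at most

$$\tilde E\Big(1-\frac\zeta s\Big)^2+\frac\pi2\zeta^2\Big(\gamma'+\frac{4\gamma'^2}{\rho^2}\Big)+o(1).$$

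The first term is $O(\tilde E^3)$, which is negligible by Corollary 5.2. Letting $\varepsilon\to0$ slowly gives $(2\pi+o(1))\zeta^2\gamma^2/\rho^2$. This is $4/27$ of the optimum over schemes.

**The clipping constant has to vary.**

**Proposition 5.3.** *Private DP-GD with $c_k\equiv c$, for any $c$ independent of $n$ and any learning rate and noise schedules, satisfies*

$$\mathcal E(\theta_n)\ge E_0\min\big\{\tfrac12,\ (1+4\rho/\gamma^2)^{-2}\big\}-o_P(1).$$

For example, take $\rho=\gamma^b$ with $1/2\le b<1$ and $\zeta\ll\gamma\to0$. Fixed clipping then has error $\Omega(\gamma^4/\rho^2)$, while $\mathcal E^*=o(\gamma^4/\rho^2)$. This confirms the need for a clipping schedule anticipated in [1, Section 8].

## 6 Scaling laws

We now allow any covariance satisfying Assumption 1 and take $\zeta>0$. Let $I_p(U)=\int_0^UK(u)^{1/p}\,du$, and define

$$\mathcal C(U)=\zeta^2\gamma\,I_2(U)^2+\frac{2\pi\zeta^2\gamma^2}{\rho^2}\Big(2I_3(U)^3+U^2J(U)\Big),\qquad \Psi=\inf_{U\ge0}\{F(U)+\mathcal C(U)\}.$$

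**Theorem 3.** *Every private scheme satisfies $\mathcal E(\theta_n)\ge\Psi-o_P(1)$. If $\gamma+\gamma^2/\rho^2\le1$, then DP-GD with a fixed clipping constant, a suitable non-increasing learning rate and minimal noise satisfies $\mathcal E(\theta_n)\le C\Psi+o_P(1)$. The constant $C$ depends only on $\lambda_+$ and $B/\zeta$.*

**Proof ideas for Theorem 3.** Index the run by the progress $u=\Gamma_n-\Gamma_k$ that remains, and let $g(u)$ be the value of $g_k$ at that point. The sample budget reads $\int du/g\le1/\gamma$. Label noise costs a multiple of $\int gK$, and private noise costs a multiple of $\int g^2K$. By Hölder's inequality, the best profiles for these two costs are $g\propto K^{-1/2}$ and $g\propto K^{-1/3}$. The matching schedule takes their minimum and limits its slope, so that the error stays bounded during training. The details are in Appendix C.

Our first corollary says exactly how far (1.1) extends. Let $p_j=\mu\big((2^{-j-1},2^{-j}]\big)$ for $j\in\mathbb Z$.

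**Corollary 6.1.** *If $\sum_j(2^jp_j)^{1/3}<\infty$, then $\Psi=O(\gamma+\gamma^2/\rho^2)$. Otherwise, $\Psi\rho^2/\gamma^2\to\infty$ as $\gamma/\rho\to0$. If $\mu$ is supported on $[\lambda_-,\lambda_+]$, then*

$$\Psi\le C\zeta^2\Big(\gamma\log\frac{2\lambda_+}{\lambda_-}+\frac{\gamma^2}{\lambda_-\rho^2}\Big)$$

*for an absolute constant $C$.*

For comparison, both terms of the bound in [1, Appendix D.3] carry a factor $\lambda_-^{-4}$.

Next, consider the power-law model of [1, Assumption 3]. The measure $\mu$ has density proportional to $\lambda^{-\phi}$ on an interval starting at $0$, with $\phi<1$. The squared coefficient of $\theta^*$ on an eigenvector with eigenvalue $\lambda$ is of order $\lambda^{-\psi}/d$, with $\psi<1-\phi$.

**Corollary 6.2.** *In the power-law model, uniformly over $\gamma\le1/2$ and $\gamma/\rho\le1/2$, the optimal error over private schemes is of order*

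$$\gamma+\begin{cases}\gamma^2/\rho^2,&\phi<0,\\[2pt] (\gamma^2/\rho^2)\log^3(\rho/\gamma),&\phi=0,\\[2pt] (\gamma^2/\rho^2)^{\frac{2-\phi-\psi}{2-\psi}},&\phi>0.\end{cases}$$

The bound in [1, Corollary 6.1] has $\gamma^{1-\epsilon}$ as its first term, and $(\gamma^2/\rho^2)^{1-\epsilon}$ as its second when $\phi\le0$. Both losses are removed by changing only the learning rate. For $\phi>0$, the privacy exponent of [1] cannot be improved by any scheme. The critical case $\phi=0$ is the uniform spectrum on $[0,2]$ used in the experiments of [1].

## 7 Discussion and future directions

When only the last iterate is released, taking a large step commits the algorithm to adding a corresponding amount of noise later. Counting this noise as part of the current error reduces the isotropic problem to one dimension. The phase transition and the factor $27/4$ both come from this reduction.

The optimal schedules are tuned with population quantities, such as $\zeta$, $E_0$ and the spectrum. Their privacy does not depend on this tuning being correct.

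Our class excludes momentum, averaging, weight decay, shuffling, preconditioning and repeated passes, and such exclusions matter. For instance, a public $\Sigma$ can be whitened, after which Corollary 5.2 gives (1.1) for every spectrum. It would be interesting to find the exact optimum for several passes, and the exact constant for anisotropic data at fixed $\gamma$.

## A Proofs for Section 4

### A.1 Proof of Proposition 4.2

We use the following case of [6, Theorem 22]. Suppose two sequences start at the same point and alternate $1$-Lipschitz maps with the addition of independent $\mathcal N(0,\tau_j^2I)$ noise. Suppose the maps agree except at step $k$, where they differ pointwise by at most $s$. Then the Rényi divergence of order $\alpha$ between the last iterates is at most $\alpha s^2/(2\sum_{j\ge k}\tau_j^2)$.

The updates of Definition 4.1 are $1$-Lipschitz. Taking $s=2w_k/\sqrt d$ and $\tau_j=\sigma_j/\sqrt d$ proves the first claim.

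For the converse, call $k$ *bad* if $f_k(A,1)>\bar w_k+\varepsilon$. Suppose that the number of bad indices tends to infinity along a subsequence. We follow the coordinate $\xi=\sqrt d\,\langle e_1,\theta\rangle$. A record with $x=0$ leaves it unchanged. The record $(\sqrt d\,e_1,y)$ at position $k$ applies the $1$-Lipschitz map $\xi\mapsto\xi-f_k(\xi-y,1)$. In both cases, $\mathcal N(0,\sigma_k^2)$ noise is then added.

*Step 1: a bad index can shorten an interval.* Fix $\delta>0$ such that $A/\delta$ is an integer, and put $\iota=\delta\min(1,\varepsilon/A)$. Let $k$ be bad and write $f=f_k(\cdot,1)$.

Since $f(A)-f(0)>\varepsilon$, the increment $f(p+\delta)-f(p)$ is at least $\iota$ for some $p$. It tends to $0$ as $p\to\infty$, because $f$ is monotone and bounded. By continuity, it equals $\iota$ at some $p$.

On $[p,p+\delta]$, the path $\xi\mapsto\xi-f(\xi)$ has total variation at most $\delta$, and its endpoints are $\delta-\iota$ apart. Its range therefore has length at most $\delta-\iota/2$. Hence, given any interval of length at least $\delta$, a suitable label $y$ makes its image shorter by at least $\iota/2$.

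*Step 2: erasing the earlier noise.* Let $N=\lceil4/(\delta\iota)\rceil$. Split the bad indices into consecutive groups of size $N+1$. Since $\sum_j\sigma_j^2\le M$, some group $k_1<\dots<k_N<k$ has $\sum_{k_1\le j<k}\sigma_j^2\to0$. Set all records outside this group to zero.

By Step 1, we can choose the records at $k_1,\dots,k_N$ so that their composition maps $[-1/\delta,1/\delta]$ into an interval of length at most $\delta$. Let $\xi_0$ be its center.

Just before step $k_1$, we have $|\xi|\le1/\delta$ with probability at least $1-M\delta^2$. The noise in the $N$ gaps changes the result by $o_P(1)$, because all maps are $1$-Lipschitz. Letting $\delta\to0$ slowly, we get $\xi-\xi_0=o_P(1)$ just before step $k$.

*Step 3: two neighboring datasets.* Give record $k$ the covariate $\sqrt d\,e_1$ and one of the two labels $\xi_0\pm A$. The outputs satisfy

$$\xi-\xi_0=\pm f_k(A,1)+\mathcal N(0,\beta\bar w_k^2)+o_P(1).$$

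Along a further subsequence, $f_k(A,1)\to w$ and $\bar w_k\to\bar w$, with $w\ge\bar w+\varepsilon$. The KL divergence is lower semicontinuous under weak convergence. Privacy therefore gives

$$\frac{\rho^2}{2}\ge\frac{(2w)^2}{2\beta\bar w^2}=\frac{\rho^2}{2}\cdot\frac{w^2}{\bar w^2},$$

where the right side is infinite if $\bar w=0$. This is a contradiction. ∎

### A.2 Proof of Lemma 4.3

Let $v_k=\theta_k-\theta^*$ and $\Delta_k=-f_k(r_k,\ell_k)x_k/d$. Write $\mathbb E_k$ for expectation given the first $k-1$ steps. In this proof, constants may depend on everything except $n$ and $d$.

*A priori bounds.* We always have $\|\Delta_k\|\le M/\sqrt d$, and $|f_k|\le2M$ when $\ell_k\ge1/2$. Gaussian concentration gives $\mathbb P(\ell_k<1/2)\le e^{-d/C}$ and $\mathbb E(\ell_k-1)^2\le C/d$. Thus

$$\mathbb E_k\langle p,\Delta_k\rangle^2\le C\|p\|^2/d^2\tag{A.1}$$

for every predictable vector $p$. It follows that

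$$\mathbb E\|v_k\|^2\le(1+C/d)\,\mathbb E\|v_{k-1}\|^2+C/d+\sigma_k^2,$$

so $\max_k\mathbb E\|v_k\|^2\le C$.

Put $\delta_k^2=1/d+\mathbb E_k\big(f_k(r_k,1)-\bar f_k(r_k)\big)^2$. Splitting according to whether $|r_k|\le A$ gives

$$\mathbb E\delta_k^2\le1/d+M\big(f_k(A,1)-\bar w_k\big)_++C/A^2 .$$

Since $A$ is arbitrary, Proposition 4.2 yields $\frac1d\sum_k\mathbb E\delta_k^2\to0$.

*One step.* Given the past, $r_k\sim\mathcal N(0,s_k^2)$ and $\mathbb E_k[x_k\mid r_k]=\Sigma v_{k-1}r_k/s_k^2$. Let $W$ be a predictable symmetric matrix with $\|W\|_{\rm op}\le C$, so that $x_k^\top Wx_k$ has conditional variance at most $Cd$. Replacing $f_k(r_k,\ell_k)$ by $\bar f_k(r_k)$ and bounding the difference by Cauchy–Schwarz gives

$$\mathbb E_k\langle p,\Delta_k\rangle=-\frac{g_k}{d}\,p^\top\Sigma v_{k-1}+O\Big(\frac{\|p\|\delta_k}{d}\Big),\qquad \mathbb E_k[\Delta_k^\top W\Delta_k]=\frac{\nu_k}{d^2}\operatorname{tr}(W\Sigma)+O\Big(\frac{\delta_k}{d}\Big).$$

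Therefore $v_k^\top Wv_k-v_{k-1}^\top Wv_{k-1}$ has conditional mean

$$-\frac{2g_k}{d}v_{k-1}^\top W\Sigma v_{k-1}+\frac{\nu_k}{d^2}\operatorname{tr}(W\Sigma)+\frac{\sigma_k^2}{d}\operatorname{tr}W+O\Big(\frac{(1+\|v_{k-1}\|)\delta_k}{d}\Big).\tag{A.2}$$

By (A.1) and Gaussian moment bounds, its conditional variance is at most $C(1+\|v_{k-1}\|^2)(d^{-2}+\sigma_k^2/d)$.

The expected variances sum to $O(1/d)$, so Doob's inequality makes the martingale part $o_P(1)$ uniformly in $k$. The remainders in (A.2) sum to $o_P(1)$ by Cauchy–Schwarz. Taking $W=I$ proves (4.1). For any $\Sigma$, the same choice shows that $\max_k\|v_k\|^2\le C+o_P(1)$.

*General covariance.* If $\zeta>0$, then $g_k$ and $\Gamma_k$ are bounded. Fix $U$ and use $W_k=\Sigma e^{-2(U-\Gamma_k)\Sigma}$ at step $k$. Since

$$W_k-W_{k-1}=\frac{2g_k}{d}W_k\Sigma+O(d^{-2}),$$

the first term of (A.2) cancels when we sum the increments of $v_k^\top W_kv_k$. With $F_d,K_d,J_d$ denoting the finite-dimensional versions of $F,K,J$, we obtain

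$$v_k^\top W_kv_k=F_d(U)+\sum_{j\le k}\Big(\frac{\nu_j}{d}K_d(U-\Gamma_j)+\sigma_j^2J_d(U-\Gamma_j)\Big)+o_P(1).$$

On bounded intervals, the left side and the main terms on the right are Lipschitz in $U$, with constants bounded in probability. A finite grid therefore makes the identity uniform in $U$. Setting $U=\Gamma_k$ gives (4.2), because $F_d,K_d,J_d$ converge locally uniformly. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

The ratio $Q(a)/(aP(a))$ strictly decreases from $\infty$ to $0$, so (5.1) has a unique solution.

We next show that $aQ(a)/P(a)$ is decreasing. The bound $P(a)\le a\sqrt{2/\pi}$ gives

$$P'(a)/P(a)\ge e^{-a^2/2}/a\ge1/a-a/2 .$$

The bound $\mathbb P(|G|>a+t)\le e^{-at}\,\mathbb P(|G|>a)$ gives $Q'/Q=-(1-P)/Q\le-a$. Hence the logarithmic derivative of $aQ/P$ is at most $-a/2$. Its limit at $0$ is $1$, so $aQ/P\le1$.

Let $q(E)=(m^2)'(E)=1-\zeta^4/(E+\zeta^2)^2$. This function is non-decreasing, so $a(E)$ is non-increasing. By (5.1),

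$$\beta V(E)^2=\frac{aQ(a)}{P(a)}\cdot\frac{m^2}{q}=\frac{aQ(a)}{P(a)}\cdot\frac{E(E+\zeta^2)}{E+2\zeta^2},\qquad a=a(E).$$

Thus $V$ is continuous and strictly increasing, and $\beta V(E)^2\le E$. The function $w^*$ is then continuous and strictly increasing on $(0,\infty)$, with $w^*(0+)=0$.

Differentiate $H=\mathbb E[m^2G^2-(m|G|-w)_+^2]$ and use $\mathbb E\big[G\,[G]_a\big]=P(a)$. With $a=w/m$, this gives

$$\partial_wH=2mQ(a),\qquad \partial_EH=q(E)P(a)\in[0,1],\qquad \chi(a)=P(a)+aQ(a).\tag{B.1}$$

The last identity follows because $H$ is homogeneous of degree two in $(m,w)$.

Finally, with $E=Z-\beta v^2$ and $a=v/m(E)$,

$$\frac{d}{dv}H(Z-\beta v^2,v)=2vP(a)\Big(\frac{Q(a)}{aP(a)}-\beta q(E)\Big).$$

This has the sign of $V(Z-\beta v^2)-v$, which strictly decreases in $v$ and vanishes at $w^*(Z)$. ∎

### B.2 Proof of Theorem 1

*The function $T$.* The function $\bar H$ is continuous and positive for $Z,w>0$. By (B.1), it is $1$-Lipschitz in $Z$. Since $\chi(a)\le\min(1,2\sqrt{2/\pi}\,a)$ and $m(E)^2\le E$,

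$$\bar H(Z,w)\le\min(Z,2w\sqrt Z),\qquad T(z,w)\ge\log\frac{E_0+\beta w^2}{z}.\tag{B.2}$$

Hence $T(z,w)\to\infty$ as $w\to0$ or $w\to\infty$, locally uniformly in $z\in(0,E_0)$. The minimum in (5.2) is therefore attained, and $T$ is continuous and strictly decreasing, with $T(0+)=\infty$.

For $Z\ge E_0/2$ and small $w$, the ratio $\bar H(Z,w)/w$ is bounded below by a positive constant. Choosing $w=\sqrt{E_0-z}$ shows that $T(z)\to0$ as $z\to E_0$.

*Lower bound.* Let $D_k=2g_k\mathcal E_{k-1}-\nu_k$ and $m=m(\mathcal E_{k-1})$. Since $|\bar f_k|\le\bar w_k\le\bar w_1$,

$$D_k=\mathbb E_G\big[m^2G^2-(mG-\bar f_k(s_kG))^2\big]\le H(\mathcal E_{k-1},\bar w_k)\le\bar H(\mathcal Z_{k-1},\bar w_1).\tag{B.3}$$

By (4.1), we have $\mathcal Z_k=\tilde Z_k+o_P(1)$ uniformly in $k$, where

$$\tilde Z_k=E_0+\beta\bar w_1^2-\frac1d\sum_{j\le k}D_j .$$

Consequently,

$$\tilde Z_k\ge\tilde Z_{k-1}-\frac1d\big(\bar H(\tilde Z_{k-1},\bar w_1)+o_P(1)\big).$$

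The map $Z\mapsto Z-\bar H(Z,\bar w_1)/d$ is non-decreasing and $1$-Lipschitz. By induction, $\tilde Z_k$ is at least the Euler approximation of

$$Z'=-\bar H(Z,\bar w_1),\qquad Z(0)=E_0+\beta\bar w_1^2,$$

up to $o_P(1)$. The Euler error tends to zero uniformly over bounded $\bar w_1$. Thus $\mathcal E_n=\mathcal Z_n\ge z-o_P(1)$, where $z=Z(1/\gamma)$.

If $z\ge E_0$, then $z\ge\mathcal E^*$. Otherwise $T(z)\le T(z,\bar w_1)=1/\gamma$, and again $z\ge\mathcal E^*$.

*Upper bound.* By Lemma 5.1, the function $w(t)$ is continuous and non-increasing, $E(t)>0$, and $Z'(t)=-H(E(t),w(t))$.

We also have $w(0)=w_0$. Otherwise, replacing $w_0$ by $w(0)$ would shorten the range of integration in (5.2) without changing the integrand, contradicting minimality. Hence $\mathcal Z_0\to Z(0)$. The scheme is private by Proposition 4.2.

Since $\eta_k\le1$, we have $\bar f_k(r)=[\eta_kr]_{w_k}$, and so

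$$D_k=2\eta_k\mathcal E_{k-1}P(c_k/s_k)-\mathbb E_G\big([\eta_ks_kG]_{w_k}^2\big).$$

This is a Lipschitz function of $\mathcal E_{k-1}$, with an absolute Lipschitz constant. At $\mathcal E_{k-1}=E(t)$ we have $\eta_ks_k=m$, so the first inequality in (B.3) is an equality. Therefore

$$|D_k+Z'(t)|\le C\,|\mathcal Z_{k-1}-Z(t)|,\qquad t=(k-1)/d.$$

Gronwall's inequality and (4.1) give $\mathcal E_n=Z(1/\gamma)+o_P(1)=\mathcal E^*+o_P(1)$. ∎

### B.3 Proof of Theorem 2

Let $\mathcal O$ be the set of $z\in(0,E_0)$ for which $T(z,\cdot)$ has a minimizer $w\le w^*(z)$. If $\mathcal E^*\in\mathcal O$, then $w(t)$ in Theorem 1 is constant on $[0,1/\gamma]$. Keeping it constant through step $n$ gives an optimal output perturbation scheme.

Conversely, output perturbation has $\bar w_k\equiv w$. The comparison in B.2, using only the first inequality of (B.3), bounds its error below by $E^w(1/\gamma)+\beta w^2-o_P(1)$. Here $E^w$ solves $E'=-H(E,w)$ with $E(0)=E_0$.

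The function $w\mapsto E^w(1/\gamma)+\beta w^2$ is continuous and coercive, so it attains its minimum, which is at least $\mathcal E^*$. If the minimum equals $z=\mathcal E^*$, then at the minimizing $w$,

$$\frac1\gamma=T^{\rm op}(z,w):=\int_z^{E_0+\beta w^2}\frac{dZ}{H(Z-\beta w^2,w)}\ge T(z,w)\ge\frac1\gamma .$$

Equality and Lemma 5.1 force $w\le w^*(z)$, so $z\in\mathcal O$. Hence there is a strictly positive gap whenever $\mathcal E^*\notin\mathcal O$.

*The set $\mathcal O$ is an interval $[z_c,E_0)$.* Let $z\in\mathcal O$, with minimizer $w\le w^*(z)$. Let $z'>z$ have minimizer $w'$. If $w'\le w$, then $z'\in\mathcal O$. If $w'>w$, then $\bar H(\cdot,w')\ge\bar H(\cdot,w)$ gives

$$T(z,w')-T(z',w')\le T(z,w)-T(z',w).$$

Together with $T(z,w)\le T(z,w')$, this shows that $w$ also minimizes $T(z',\cdot)$. So again $z'\in\mathcal O$.

Minimizers lie locally in a compact set, so $\mathcal O$ is closed in $(0,E_0)$. As $z\to E_0$, the bound (B.2) and $T(z)\to0$ force the minimizers to zero. Thus $\mathcal O$ is nonempty.

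To exclude small $z$, set

$$\Lambda_z(w)=T(z,w)-\int_z^{E_0}\frac{dZ}{H^*(Z)} .$$

The value $\Lambda_z(w^*(E_0))$ is finite and independent of $z$. On the other hand, uniformly over $w\le w^*(z)$, (B.2) gives

$$\Lambda_z(w)\ge\int_{E_0/2}^{E_0}\Big(\frac1{\bar H(Z,w)}-\frac1{H^*(Z)}\Big)dZ\longrightarrow\infty\qquad\text{as }z\to0 .$$

Therefore $\mathcal O=[z_c,E_0)$ with $z_c>0$. We set $\gamma_c=1/T(z_c)$.

*One schedule for all $\gamma<\gamma_c$.* As $z\downarrow0$, the function $\Lambda_z$ increases to a limit $\Lambda_0$. Moreover, $\Lambda_z(w)=\Lambda_0(w)$ whenever $w\ge w^*(z)$. For $z<z_c$, every minimizer of $\Lambda_z$ satisfies this condition, so $\min\Lambda_z=\min\Lambda_0$. Any minimizer of $\Lambda_0$ thus minimizes $T(z,\cdot)$ for all $z<z_c$. This proves parts 1 and 2.

*The case $\zeta=0$.* Now $a(E)=a_\rho$, and (B.1) gives $H^*(Z)=\kappa Z$ with

$$\kappa=\frac{\chi(a_\rho)}{1+\beta a_\rho^2}=P(a_\rho).$$

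Write $\alpha=w/\sqrt{E_0}$ and $z_1=E_0\alpha_\rho^2(a_\rho^{-2}+\beta)$. We show that $z_c=z_1$.

First let $z<z_c$. A minimizer satisfies $w>w^*(z)$. It also satisfies $\alpha\le a_\rho$, by the argument for $w(0)=w_0$ in B.2. In this range,

$$T(z,w)=2\int_\alpha^{a_\rho}\frac{dx}{x\chi(x)}+\frac1\kappa\log\frac{E_0\alpha^2(a_\rho^{-2}+\beta)}{z}.\tag{B.4}$$

The derivative in $\alpha$ is $\frac2\alpha\big(1/\kappa-1/\chi(\alpha)\big)$, so the minimizer has $\alpha=\alpha_\rho$. The condition $w>w^*(z)$ then reads $z<z_1$. Hence $z_c\le z_1$.

Next let $z\in\mathcal O$, with minimizer $w\le w^*(z)$, and put $a=w/\sqrt{z-\beta w^2}\le a_\rho$. Then

$$z=E_0\alpha^2(a^{-2}+\beta),\qquad T^{\rm op}(z,w)=2\int_\alpha^a\frac{dx}{x\chi(x)} .$$

Since $T^{\rm op}\ge T$, with equality at $w$, this $w$ also minimizes $T^{\rm op}(z,\cdot)$. The first-order condition is $\chi(\alpha)=\chi(a)/(1+\beta a^2)$.

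By B.1, the function $e(x)=x\chi'(x)/\chi(x)=2xQ/(P+xQ)$ is decreasing and takes values in $(0,1]$. Along the curve defined by the first-order condition we have $\alpha<a$, and so

$$\frac{d\log\alpha}{d\log a}=\frac1{e(\alpha)}\Big(e(a)-\frac{2\beta a^2}{1+\beta a^2}\Big)\le\frac{1-\beta a^2}{1+\beta a^2}<\frac1{1+\beta a^2}.$$

It follows that $E_0\alpha^2(a^{-2}+\beta)$ decreases in $a$ along this curve. Its value at $a_\rho$ is $z_1$, so $z\ge z_1$. Hence $z_c=z_1$, and (B.4) gives both formulas in part 3. ∎

### B.4 Proof of Corollary 5.2

Using $\bar H\le H^*$ for the lower bound and the choice $w=V(E_0)$ for the upper bound, we get

$$\int_z^{E_0}\frac{dZ}{H^*(Z)}\le T(z)\le\int_z^{2E_0}\frac{dZ}{H^*(Z)}.\tag{B.5}$$

Since $\chi(a)\asymp\min(1,a)$, we have $H^*(Z)\asymp\min\{m(Z)^2,\rho\,m(Z)\sqrt Z\}$. For the lower estimate here, take $\beta v^2=Z/2$. Thus, with absolute constants,

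$$\frac1{H^*(Z)}\asymp\frac{1+1/\rho}{Z}+\frac{\zeta^2}{Z^2}+\frac{\zeta}{\rho Z^{3/2}}.\tag{B.6}$$

At $z=\mathcal E^*$, consider the three quantities

$$(1+1/\rho)\log(2E_0/z),\qquad \zeta^2/z,\qquad \zeta/(\rho\sqrt z).$$

By (B.5) and (B.6), one of them is at least $1/(C\gamma)$. If $z\le E_0/2$, all of them are at most $C/\gamma$. These two facts give the first claim.

For the sharp constants, let $z_0=\zeta^2\max(\gamma,\gamma^2/\rho^2)$ and $Z=xz_0$, with $x$ fixed. Then $m(E)\sim E/\zeta$ uniformly over $E\le Z$.

If $\gamma/\rho^2\to0$, we have $H^*(Z)\le Z^2/\zeta^2$. The choice $v=aZ/\zeta$, with $a$ arbitrarily large and fixed, shows that this bound is asymptotically attained.

If $\gamma/\rho^2\to\infty$, the bound $\chi(a)\le2\sqrt{2/\pi}\,a$ gives

$$H^*(Z)\le\frac{2\sqrt{2/\pi}}{\zeta}\max_{v\ge0}\,v(Z-\beta v^2)=\sqrt{\frac8{27\pi}}\,\frac\rho\zeta\,Z^{3/2}.$$

This bound is asymptotically attained at $\beta v^2=Z/3$, where $v/m\to0$.

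By (B.6), $\gamma z_0/H^*(xz_0)\le C(x^{-2}+x^{-3/2})$ whenever $xz_0\le2E_0$, with $C$ depending on $E_0/\zeta^2$. Dominated convergence in (B.5) shows that $\gamma T(xz_0)$ tends to $1/x$ in the first regime and to $\sqrt{27\pi/(2x)}$ in the second. Monotonicity of $T$ completes the proof. ∎

### B.5 Proof of Proposition 5.3

Here $|\bar f_k|\le2c$, so $D_k\le4c\sqrt{\mathcal E_{k-1}}$. Applying (4.1) from the last time at which $\mathcal E_k\ge\mathcal E_0$ gives

$$\mathcal E_n\ge E_0-4c\sqrt{E_0}/\gamma-o_P(1).$$

This proves the claim if $c\le\gamma\sqrt{E_0}/8$.

For larger $c$, apply Proposition 4.2 with $A=c$. It gives $g_k\le\min(\eta_k,2)\le(\bar w_k+\varepsilon_k)/c$, where $\varepsilon_k\ge0$ and $\frac1d\sum_k\varepsilon_k\to0$. Since $\bar w_k\le\frac\rho2\sqrt{\mathcal Z_{k-1}}$,

$$D_k\le\frac\rho c\,\mathcal Z_{k-1}^{3/2}+\frac{2\varepsilon_k}{c}\,\mathcal Z_{k-1}.$$

The variables $\mathcal Z_k$ are uniformly bounded with probability tending to one. We may therefore compare with $Z'=-(\rho/c)Z^{3/2}$ as in B.2, which yields

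$$\mathcal E_n\ge\Big(E_0^{-1/2}+\frac{\rho}{2c\gamma}\Big)^{-2}-o_P(1).$$

Substituting $c>\gamma\sqrt{E_0}/8$ finishes the proof. ∎

## C Proofs for Section 6

### C.1 Lower bound in Theorem 3

Let $\gamma_n=d/n$, $U=\Gamma_n$ and $u_j=\Gamma_n-\Gamma_j$. Cauchy–Schwarz and $|\bar f_j|\le\bar w_j$ give

$$\nu_j\ge\zeta^2g_j^2,\qquad \beta\bar w_j^2\ge\frac{2\pi\zeta^2}{\rho^2}\,g_j^2 .\tag{C.1}$$

The interval $[u_j,u_{j-1})$ has length $g_j/d$. Since $K$ is decreasing,

$$I_2(U)^2\le\Big(\frac1d\sum_jg_jK(u_j)^{1/2}\Big)^2\le\frac1{\gamma_nd}\sum_jg_j^2K(u_j).$$

The terms containing $\nu_j$ in (4.2) therefore contribute at least $\zeta^2\gamma_nI_2(U)^2$.

For the private noise, (3.1) gives

$$\sum_j\sigma_j^2J(u_j)=2\int_0^\infty K(u)S(u)\,du,\qquad S(u)=\sum_{j:\,u_j\le u}\sigma_j^2 .$$

Note that $S(u)\ge\beta\bar w_j^2$ whenever $u\ge u_j$. Define $g(u)=g_j$ on $[u_j,u_{j-1})$. Then $\int_0^Udu/g\le1/\gamma_n$ and $\max_jg_j\ge\gamma_nU$. Hölder's inequality gives

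$$I_3(U)^3\le\Big(\int_0^Ug^2K\Big)\Big(\int_0^U\frac{du}{g}\Big)^2\le\gamma_n^{-2}\int_0^Ug^2K .$$

Splitting the integral of $KS$ at $U$ and using (C.1), we find

$$\sum_j\sigma_j^2J(u_j)\ge\frac{2\pi\zeta^2\gamma_n^2}{\rho^2}\big(2I_3(U)^3+U^2J(U)\big).$$

Since $U$ is bounded and $\gamma_n\to\gamma$, (4.2) yields $\mathcal E_n\ge F(U)+\mathcal C(U)-o_P(1)\ge\Psi-o_P(1)$. ∎

### C.2 Upper bound in Theorem 3

Set $h_0=1/24$ and $U_1=\frac{h_0}{144}\min(1/\gamma,\rho^2/\gamma^2)$.

*Step 1: it suffices to consider $U\le U_1$.* Let $U>U_1$. Since $K$ is decreasing,

$$U_1^2J(U_1)=U_1^2J(U)+2U_1^2\int_{U_1}^UK\le U^2J(U)+2\big(U_1K(U_1)^{1/3}\big)^2I_3(U)\le U^2J(U)+2I_3(U)^3 .$$

Thus $\mathcal C(U_1)\le2\,\mathcal C(U)$. Moreover, $U_1\ge h_0/144$, so (3.1) gives

$$F(U_1)\le CB^2(\gamma+\gamma^2/\rho^2)\le C'\,\mathcal C(U),$$

where $C'$ depends only on $\lambda_+$ and $B/\zeta$. Restricting the infimum in $\Psi$ to $U\in(0,U_1]$ therefore loses only a constant factor. Fix such a $U$.

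*Step 2: the schedule.* On $[0,U]$, define

$$\tilde h(u)=\min\Big\{h_0,\ \frac{6\gamma I_2(U)}{K(u)^{1/2}},\ \frac{6\gamma I_3(U)}{K(u)^{1/3}},\ 6\gamma U\Big\},\qquad h(u)^2=\min_{0\le v\le u}\big\{\tilde h(v)^2+h_0\rho^2(u-v)\big\}.$$

Both functions are positive, continuous and non-decreasing, and $h\le\tilde h$. The slope of $h^2$ is at most $h_0\rho^2$, with equality on the open set $\mathcal U=\{h<\tilde h\}$. In particular, $h(u)^2\ge h_0\rho^2\,|\mathcal U\cap[0,u]|$. Therefore

$$t_1:=\int_0^U\frac{du}{h}\le\int_0^U\frac{du}{\tilde h}+2\sqrt{\frac{U}{h_0\rho^2}}\le\frac{U}{h_0}+\frac{3}{6\gamma}+\frac1{6\gamma}<\frac1\gamma .$$

Let $u(t)$ solve $u'=-h(u)$ with $u(0)=U$, so that $u(t_1)=0$. Run DP-GD with minimal noise and

$$c^2=2(\zeta^2+\lambda_+B^2),\qquad \eta_k=\tfrac32\,h(u(k/d))\ \text{ for }k\le t_1d,\qquad \eta_k=0\ \text{ afterwards}.$$

This scheme is private by Proposition 4.2. As long as $s_k\le c$, the bound $P(1)>2/3$ gives

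$$g_k=\eta_kP(c/s_k)\ge h(u(k/d)),\qquad \nu_k\le\tfrac94c^2\,h(u(k/d))^2 .$$

*Step 3: the error stays bounded.* Let $k<\lfloor t_1d\rfloor$, and suppose that $s_j\le c$ for all $j\le k$. Write $u=u(k/d)$. By (4.2) and the monotonicity of $F,K,J$,

$$\mathcal E_k\le F(U-u)+\frac94c^2\int_u^Uh(v)K(v-u)\,dv+\frac{9c^2}{\rho^2}\int_u^UJ(v-u)\,d(h^2)(v)+o_P(1).\tag{C.2}$$

By (3.1), the two integral terms sum to at most $\frac{45}{8}c^2h_0<c^2/4$. Hence $s_{k+1}^2\le\frac34c^2+o_P(1)$, with an error term uniform in $k$. By induction, with probability tending to one, $s_k\le c$ at every step with $\eta_k>0$.

*Step 4: the final error.* The last such step adds noise that contributes $9c^2h(0)^2/\rho^2+o(1)$ to (C.2). Integrating by parts with $J'=-2K$ gives

$$\mathcal E_n\le F(U)+\frac94c^2\int_0^UhK+\frac{9c^2}{\rho^2}\Big(2\int_0^Uh^2K+h(U)^2J(U)\Big)+o_P(1).$$

By construction,

$$\int_0^UhK\le6\gamma I_2(U)^2,\qquad \int_0^Uh^2K\le36\gamma^2I_3(U)^3,\qquad h(U)\le6\gamma U .$$

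Thus $\mathcal E_n\le F(U)+C(c^2/\zeta^2)\,\mathcal C(U)+o_P(1)$. Together with Step 1, this proves the claim. ∎

### C.3 Proofs of the corollaries

**Proof of Corollary 6.1.** For all $u$, we have $K(u)\le\sum_jp_j4^{-j}e^{-2^{-j}u}$. For $u\in[2^j,2^{j+1}]$, we have $K(u)\ge e^{-4}p_j4^{-j-1}$. Subadditivity of square and cube roots then gives, with absolute constants,

$$I_2(\infty)\asymp\sum_j\sqrt{p_j},\qquad I_3(\infty)\asymp\sum_j(2^jp_j)^{1/3}.$$

We also have

$$U^2J(U)\le2\big(UK(U)^{1/3}\big)^2\int_U^\infty K^{1/3}\le2I_3(\infty)^3 .$$

Letting $U\to\infty$ in the definition of $\Psi$ yields

$$\Psi\le\zeta^2\gamma\,I_2(\infty)^2+8\pi\zeta^2\frac{\gamma^2}{\rho^2}I_3(\infty)^3 .$$

Since $K$ is bounded, $I_3(\infty)<\infty$ implies $I_2(\infty)<\infty$. This proves the first claim.

If $I_3(\infty)=\infty$, then for every fixed $U$,

$$\Psi\ge\min\Big\{F(U),\ 4\pi\zeta^2\frac{\gamma^2}{\rho^2}I_3(U)^3\Big\}.$$

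Since $F(U)>0$ and $U$ is arbitrary, the second claim follows.

For the third claim, only $O(\log(2\lambda_+/\lambda_-))$ of the $p_j$ are nonzero, and all of these have $2^j\le1/\lambda_-$. Apply Cauchy–Schwarz to $\sum_j\sqrt{p_j}$, and bound $\sum_j(2^jp_j)^{1/3}$ by a geometric series. ∎

**Proof of Corollary 6.2.** In the power-law model, [1, Proposition E.1] gives

$$F(u)\asymp(1+u)^{-(2-\phi-\psi)},\qquad K(u)\asymp(1+u)^{\phi-3},\qquad J(u)\asymp(1+u)^{\phi-2}.$$

Values $U\le1$ give an objective bounded below by a positive constant, so we may restrict to $U\ge1$. There $I_2(U)\asymp1$, because $\phi<1$. Also,

$$2I_3(U)^3+U^2J(U)\asymp L(U):=\begin{cases}1,&\phi<0,\\ \log^3(1+U),&\phi=0,\\ U^\phi,&\phi>0.\end{cases}$$

With $\varepsilon=\gamma/\rho$ and $\kappa_1=2-\phi-\psi$, we obtain

$$\Psi\asymp\gamma+\inf_{U\ge1}\{U^{-\kappa_1}+\varepsilon^2L(U)\}.$$

For $\phi<0$, the infimum is $\varepsilon^2$.

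For $\phi=0$, the choice $U=\varepsilon^{-2/\kappa_1}$ gives $O(\varepsilon^2\log^3(1/\varepsilon))$. Conversely, if $U\le\varepsilon^{-1/\kappa_1}$, the first term is at least $\varepsilon$. Otherwise, the second term is $\Omega(\varepsilon^2\log^3(1/\varepsilon))$.

For $\phi>0$, the two terms balance at $U=\varepsilon^{-2/(2-\psi)}$, where both equal $\varepsilon^{2\kappa_1/(2-\psi)}$.

In all three cases, Theorem 3 gives the result. ∎
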